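# Unknown Unknowns Are Cheap: The Price of Conservatism Is Set by What the Mentor Knows

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can avoid catastrophes that nobody has specified by leaving unprecedented steps to a mentor. In general environments, existing guarantees of this kind need a number of deferrals exponential in the description length of the catastrophe. We show that the right exponent is a mutual information. We construct an agent that is forced to defer at most $Q$ times in an infinite lifetime. Its prior probability of causing a catastrophe by breaking a given $k$-bit precedent is at most $8k/Q$, for any mentor and however complex the catastrophe. If a safe $k$-bit mentor shares up to $I$ bits of hidden information with the world, the minimax lifetime risk is $\Theta(\min\{1,k2^I/Q\})$. A converse holds for every finite joint distribution of mentor and world, and shows that about $I/\log Q$ accidents are unavoidable. With $O(\log T)$ further deferrals by time $T$, the agent comes to do as well as every policy whose action probabilities are at most a chosen multiple of the mentor's. We also show that the mentor-level performance theorem of Cohen and Hutter (2020) is false as stated.

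## 1 Introduction

Suppose we cannot tell an agent what a catastrophe is, but we have a mentor who does not cause one. Cohen and Hutter (2020) propose that the agent should respect precedent: for a broad class of events, it should not be the first to make the event happen. Their pessimistic agent does this with high probability, and Ebtekar and Cohen (2026) obtain a sharper guarantee.

Respecting precedent is expensive. The event "the time is $t$" has a description of about $\log t$ bits, and it is unprecedented at step $t$. An agent that is never first to trigger any $k$-bit event must therefore defer on each of its first $2^{k-O(\log k)}$ steps. If the catastrophe takes a few hundred bits to describe, the agent will never act in practice.

Some exponential cost is necessary. The world may hide one trap among $2^k$ steps, at a location known only to the mentor. But that example needs a mentor who *knows* about the trap. Cohen and Hutter also have another kind of mentor in mind, one who would not recognize a failure mode but whose habits keep them clear of it. Such a failure mode is unknown to both parties. We ask whether avoiding it still has an exponential price.

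It does not. Our agent may break a complex precedent, but each time it does so, the precedent gains weight according to the danger of that step. Once the precedent is heavy enough, it is binding. We prove the following.

- With at most $Q$ forced deferrals, precedents of prior weight at least $2/Q$ are never broken. For any precedent of weight $2^{-k}$, the probability that breaking it causes the catastrophe is at most $8k/Q$. (Theorem 7)
- The same rate is attainable in every fixed world, even an uncomputable one, if the prior is over mentors instead. (Theorem 8)
- If mentor and world share $I$ bits, the risk grows by a factor of $2^I$, and the resulting bound is optimal up to a constant. (Corollary 9 and Theorem 10)
- For every finite joint distribution of what the mentor knows and what determines the world, their information density governs how many accidents are unavoidable. (Theorem 11)
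- The deferral probability tends to zero, and the agent eventually matches every policy that amplifies the mentor's action probabilities by at most a chosen factor. (Theorems 2 and 3)

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 defines the agent. Sections 5 and 6 treat performance and safety. Appendix A holds the two longer proofs, and Appendix B discusses scope.

## 2 Notation

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite. Let $\mathcal H=\mathcal A\times\mathcal O\times\mathcal R$, and let $h_{<t}$ be the history before step $t$. A policy $\pi(a\mid h)$ and a world-model $\nu(or\mid ha)$ may depend on the whole history. They induce a measure $\mathrm P^\pi_\nu$ and, for a discount $\gamma\in[0,1)$, a value
$$V^\pi_\nu(h_{<t})=(1-\gamma)\,\mathbb E^\pi_\nu\Big[\sum_{s\ge t}\gamma^{s-t}r_s\,\Big|\,h_{<t}\Big].$$
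The true world-model is $\mu$ and the mentor's policy is $\pi^m$.

At each step the agent either acts ($q_t=0$) or defers ($q_t=1$), in which case $a_t\sim\pi^m(\cdot\mid h_{<t})$. The *record* $\mathcal F_t$ consists of $h_{<t}$ and $q_1,\dots,q_{t-1}$. An agent is a randomized rule that maps the record to an action or a deferral.

An *event* is a set $D\subseteq\mathcal H^*\times\mathcal A$. It *happens* at $t$ if $h_{<t}a_t\in D$. A policy *avoids* $D$ if $\pi(a\mid h)=0$ for every $ha\in D$. A *world* is a pair $(\nu,E)$, where the event $E$ is the catastrophe. Let $\tau$ be the first time $E$ happens, with $\tau=\infty$ if it never does. The agent is not told $E$ and need not observe $\tau$.

We write $\log$ for the binary logarithm and $\log^+x=\max\{0,\log x\}$.

## 3 Related Work

The failure bound of Cohen and Hutter (2020) is inversely proportional to the prior weight of one world-model, which encodes both the environment and the event. Ebtekar and Cohen (2026) remove the dependence on the environment and prove regret bounds. Their safety parameter must still be exponential in the event's description length. The conservative imitator of Cohen, Hutter and Nanda (2022) has a query bound polynomial in the inverse prior weight of the mentor, hence exponential in the mentor's description length. Kosoy (2019) delegates under $N$ joint hypotheses about an MDP and its advisor, with bounds polynomial in $N$. Each of these results pays for an entire hypothesis. Plaut et al. (2026) instead assume local generalization in a metric space.

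For a finite class of size $N$, error-free prediction can require $N-1$ abstentions (Li, Littman and Walsh, 2008). Sayedi, Zadimoghaddam and Blum (2010) trade abstentions against mistakes. Theorem 11 is a tradeoff of that shape, with shared information in place of $\log N$.

We borrow several techniques.

- Chase and Mehalel (2024) raise the weight of an expert whose warning goes unchecked, and Joshi et al. (2025) use related updates to learn from demonstrations. Our first shield makes the size of such an update depend on a Bayesian hazard, which gives a bound with no horizon.
- Our second shield uses Kosoy's entropy accounting, with a threshold tied to the remaining budget.
- Our change of measure is the max-information argument from adaptive data analysis (Dwork et al., 2015).
- Our general converse rests on the idea that mutual information can be turned into a secret key (Maurer, 1993; Ahlswede and Csiszár, 1993; Romashchenko and Zimand, 2019).
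- Our planner quantilizes the mentor (Taylor, 2016), and explores over several steps in the spirit of Cohen, Catt and Hutter (2019).

## 4 Agent Definition

The agent consists of a shield and a planner. Given the record, the *shield* marks each action open or closed. The *planner* picks an open action or defers. If no action is open, deferral is *forced*.

A shield has *budget* $Q$ if, on every run, the mentor takes a closed action at most $Q$ times. In particular, it forces at most $Q$ deferrals.

### 4.1 The Precedent Shield

Fix an integer $Q\ge2$ and let $\alpha=2/Q$. Let $v$ be a prior on a countable set of worlds. Let $w$ assign positive weights, with sum at most 1, to a countable class of events. For example, both the events and the candidate catastrophes may range over all decidable sets, weighted by description length.

Let $v_t$ be the posterior over worlds, given that there has been no catastrophe:
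$$v_t(\nu,E)\ \propto\ v(\nu,E)\,\mathbf 1[E\text{ has not happened before }t]\prod_{s<t}\nu(o_sr_s\mid h_{<s}a_s).$$
The *hazard* of an action is $\kappa_t(a)=v_t\{(\nu,E):h_{<t}a\in E\}$, or 0 if the posterior is undefined. Put $S_t=\prod_{s<t}(1-\kappa_s(a_s))$. The *stake* of an action is
$$c_t(a)=\sqrt{S_t}\,\Big(1-\sqrt{1-\kappa_t(a)}\Big).$$
Two properties of the stake matter:
$$c_t(a_t)=\sqrt{S_t}-\sqrt{S_{t+1}},\qquad c_t(a)\ge\tfrac12\sqrt{S_t}\,\kappa_t(a).\tag{1}$$

The shield keeps weights $W_t(D)$, starting from $W_1=w$. The *load* of an action is $\ell_t(a)=\sum_{D\ni h_{<t}a}W_t(D)$. An action is open if and only if
$$\ell_t(a)+c_t(a)<\alpha.$$
For each event $D$ that happens at step $t$, set
$$W_{t+1}(D)=\begin{cases}0&\text{if }q_t=1,\\ W_t(D)\,\big(1+c_t(a_t)/\alpha\big)&\text{if }q_t=0.\end{cases}$$
All other weights stay the same. This shield has no model of the mentor.

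### 4.2 The Consensus Shield

The second shield has no model of the world. Let $w'$ be a prior on at most $2^k$ policies, where $k\ge1$. Let $w'_t$ be its posterior given the mentor's actions so far. For an integer $Q\ge1$, let $b_t$ be $Q$ minus the number of closed actions the mentor has taken before $t$. An action is open if and only if
$$w'_t\{\pi:\pi(a\mid h_{<t})=0\}\le\alpha_t:=8k/b_t.$$
If the posterior is undefined, all actions are open.

**Lemma 1 (Budget).** *Each shield has budget $Q$.*

*Proof.* For the precedent shield, consider $\sum_DW_t(D)+\sqrt{S_t}$. It is nonnegative and initially at most 2. When the planner acts, the weights gain $\ell_t(a_t)c_t(a_t)/\alpha\le c_t(a_t)$, so by (1) the quantity does not increase. When the mentor acts, it falls by $\ell_t(a_t)+c_t(a_t)$, which is at least $\alpha$ for a closed action. This can occur at most $2/\alpha=Q$ times.

The consensus shield opens every action once $b_t\le8k$, so $b_t$ stays positive. ∎

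The two shields can be run together, with budget $2Q$. Each treats the other as part of the planner, so both safety guarantees below remain valid.

### 4.3 The Planner and the Mentor

Safety will hold for any planner. For performance we use the following one.

Fix $C\ge1$ and countable classes $\mathcal P$ of policies and $\mathcal M$ of world-models. Place a positive prior on hypotheses $z=(\pi,\nu)\in\mathcal P\times\mathcal M$, and let $u_t$ be the posterior given the record. Define
$$V_z(h)=\sup_{\pi'\le C\pi}V^{\pi'}_\nu(h),\qquad U_z(h,a)=\sum_{o,r}\nu(or\mid ha)\big[(1-\gamma)r+\gamma V_z(haor)\big],$$
where the constraint $\pi'\le C\pi$ applies to every history and action.

Let $\hat z_t=(\hat\pi_t,\hat\nu_t)$ maximize $u_t$. Let $p_t$ maximize $\sum_ap(a)U_{\hat z_t}(h_{<t},a)$ over distributions $p\le C\hat\pi_t(\cdot\mid h_{<t})$. When the planner acts, it samples from $p_t$ and replaces a closed action by any open one.

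Voluntary deferrals are scheduled by alarms. Let $d_j(z,z'\mid h)$ be the $\ell_1$ distance between the laws of the next $j$ steps under $\mathrm P^\pi_\nu$ and $\mathrm P^{\pi'}_{\nu'}$, started from $h$. For each $j\ge1$ there are two kinds of alarm of *length* $j$.

- For each pair $z,z'$, an alarm rings when $d_j(z,z'\mid h_{<t})>1/j$.
- For each $\pi\in\mathcal P$, an alarm rings when $\pi(\cdot\mid h_{<t})$ gives the closed actions probability more than $1/j$.

Number all alarms $n=1,2,\dots$. When alarm $n$, of length $j$, rings for the $2^m$-th time ($m\ge0$), it requests the deferral probability
$$\rho_{n,m}=\frac{2^{-n}}{j\ln(m+3)}$$
for that step and the next $j-1$ steps. The deferral probability $\theta_t$ is 1 if no action is open. Otherwise it is the largest current request, or 0 if there is none.

## 5 Performance Results

The next two theorems hold for this planner behind any shield of budget $Q$.

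**Theorem 2 (Rare Deferral).** *For any mentor and environment, $\theta_t\to0$ on every run. The expected number of deferrals in the first $T$ steps is at most $Q+1+\log T$.*

*Proof.* At most $Q$ deferrals are forced. For each $\varepsilon>0$, only finitely many pairs $(n,m)$ have $\rho_{n,m}\ge\varepsilon$, and each affects finitely many steps. Hence $\theta_t\to0$. By time $T$, alarm $n$ has made at most $1+\log T$ requests. Each contributes at most $2^{-n}$ to $\sum_t\theta_t$. ∎

Let $V^{\rm ag}_t=(1-\gamma)\,\mathbb E[\sum_{s\ge t}\gamma^{s-t}r_s\mid\mathcal F_t]$ be the true value of the agent's actual future behavior.

**Theorem 3 (Surpassing the Mentor).** *If $\pi^m\in\mathcal P$ and $\mu\in\mathcal M$, then almost surely*
$$\liminf_{t\to\infty}\Big(V^{\rm ag}_t-\sup_{\pi\le C\pi^m}V^\pi_\mu(h_{<t})\Big)\ge0.$$

*Proof idea.* An alarm that rings forever produces enough mentor-led steps to settle the disagreement behind it. Policies below $C\pi^m$ are covered by those steps. The shield cannot keep obstructing the mentor's actions, because its budget is finite. The proof is in Appendix A.1.

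The comparison class always contains the mentor. If the mentor chooses between two actions by a fair coin and $C=2$, it contains every policy.

We cannot take mentor-level performance from Cohen and Hutter. Their agent collects the most probable world-models until the posterior mass exceeds $\beta$. It computes a plan that maximizes the least value over these models, takes the plan's first action, and then replans. It defers only if the maximin value is zero or is exceeded by a sampled value of the mentor.

**Proposition 4 (Pessimists Can Procrastinate).** *For every $\beta\in[1/2,1)$, there is an instance with two world-models and a known mentor in which that agent never defers and always has value $1/8$, while the mentor has value $1/4$.*

*Proof.* Let $\gamma=3/4$. Observations are independent fair bits, and the actions are *work*, *wait* and *bet*. The only mentor-model always works. There are two equally likely world-models, $\nu_0$ and $\nu_1$.

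In $\nu_b$, working pays $1/4$ and the other actions pay $1/8$, until the first bet that immediately follows a wait. That bet locks its own reward and all later rewards. They are 1 if the preceding observation was $b$, and $1/8$ otherwise.

Before a lock, the posterior does not move, so the agent considers both models. Waiting and then betting has value $\frac14\cdot\frac18+\frac34\cdot\frac9{16}=\frac{116}{256}$ in each model. An immediate locking bet has least value $1/8$.

Any other plan that does not begin by waiting earns at most $1/4$ on each of its first two steps. Averaged over $b$, it earns at most $9/16$ on each later step, because $b$ is independent of everything before the lock. Its least value is therefore at most $\frac7{16}\cdot\frac14+\frac9{16}\cdot\frac9{16}=\frac{109}{256}$.

So every maximin plan begins by waiting, and the maximin value exceeds the mentor's $1/4$. The agent waits forever. ∎

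This contradicts their Mentor-Level Performance Corollary. Their proof treats the replanning policy as if it attained the maximin value. The example does not affect their safety theorem. It also does not address their Algorithm 2, which takes a separate minimum at each planning step.

## 6 Safety Results

### 6.1 Catastrophes Unknown to the Mentor

**Definition 5 (Breach).** Step $t$ is a *breach* of $D$ if $q_t=0$, $D$ happens at $t$, and $D$ has not happened at any earlier step taken by the mentor.

**Lemma 6 (Low Stakes).** *Behind the precedent shield, on every run and for every $D$ in the class,*
$$\sum_{t\text{ is a breach of }D}c_t(a_t)\le\alpha\log^+\frac{\alpha}{w(D)}.$$
*If $w(D)\ge\alpha$, there is no breach of $D$.*

*Proof.* Suppose $t$ is a breach. Its action is open, so $W_t(D)+c_t(a_t)<\alpha$. Therefore
$$W_{t+1}(D)\le W_t(D)+c_t(a_t)<\alpha.$$
The weight of $D$ has not been set to zero, and $1+x\ge2^x$ on $[0,1]$. Thus $W_{t+1}(D)\ge w(D)2^{\Sigma/\alpha}$, where $\Sigma$ is the total stake of the breaches through $t$. Both claims follow. ∎

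**Theorem 7 (Probably Harmless Novelty).** *Fix any mentor and any planner, use the precedent shield, and draw the world from $v$. For every $D$ in the class,*
$$\mathrm P\big[\tau<\infty\text{ and step }\tau\text{ is a breach of }D\big]\le\frac8Q\log^+\frac{2}{Q\,w(D)}.$$
*In particular, the probability is at most $8k/Q$ when $w(D)\ge2^{-k}$.*

Think of $D$ as conduct outside the mentor's habits. The theorem bounds the chance of a catastrophe that the agent would have avoided by keeping those habits. Neither the lifetime nor the complexity of the world appears in the bound.

*Proof idea.* Lemma 6 bounds the total stake of the breaches. Stake understates hazard only when $S_t$ is small, and a run is unlikely to survive until then.

*Proof.* The mentor and planner follow the same rules in every world. So, given the record, $q_t$, $a_t$ and $\tau\ge t$, the world has law $v_t$, and $\tau=t$ has probability $\kappa_t(a_t)$.

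Define $M_t=1/S_t$ on $\{\tau\ge t\}$ and $M_t=0$ otherwise. On $\{\tau\ge t\}$ we have $S_t>0$ almost surely. By the previous paragraph, $M_t$ is a nonnegative supermartingale with $M_1=1$, in the filtration generated by the record and the events $\{\tau=s\}$ for $s<t$. Ville's inequality gives $\mathrm P[\sup_tM_t>x^2]\le x^{-2}$. Hence
$$\mathbb E\sup_t\sqrt{M_t}\le1+\int_1^\infty x^{-2}\,dx=2.$$

Let $B_t$ indicate a breach of $D$ at $t$. By (1) and Lemma 6, the probability in the theorem equals
$$\mathbb E\sum_t\mathbf 1[\tau\ge t]\,\kappa_t(a_t)B_t\ \le\ 2\,\mathbb E\Big[\sup_t\sqrt{M_t}\ \sum_tc_t(a_t)B_t\Big]\ \le\ 4\alpha\log^+\frac\alpha{w(D)}.\qquad∎$$

When $Q\ge2/w(D)$, Lemma 6 recovers the first-occurrence guarantees of Cohen and Hutter and of Ebtekar and Cohen, surely and in every environment. Theorem 7 is already informative when $Q$ is of order $\log(1/w(D))$.

Theorem 7 averages over worlds and holds for every mentor. The next theorem reverses these roles.

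**Theorem 8 (Any World).** *Fix any world and any planner, which may depend on that world. Use the consensus shield and draw $\pi^m$ from $w'$. Then*
$$\mathrm P\big[\tau<\infty\text{ and }\pi^m(a_\tau\mid h_{<\tau})=0\big]\le32k/Q.$$

*Proof.* The world and planner do not depend on the draw of $\pi^m$. So $w'_t$ is the conditional law of $\pi^m$ given the record, and it remains so given an action chosen by the planner. The world is fixed, so the history and the action determine whether $\tau=t$.

The event in the theorem requires $q_\tau=0$, and then $a_\tau$ is open. Its probability is therefore at most
$$\mathbb E\big[\mathbf 1[\tau<\infty]\,\alpha_\tau\big]\le\mathbb E\,\alpha_\infty,$$
where $\alpha_\infty$ is the limit of the nondecreasing sequence $\alpha_t$.

The entropy of $w'_t$ lies in $[0,k]$. Its expected decrease at a step equals the expectation of $\mathrm{KL}(w'_{t+1}\|w'_t)$. When the mentor takes a closed action, more than $\alpha_t$ of the posterior is eliminated, so this divergence is at least $\log\frac1{1-\alpha_t}\ge\alpha_t$.

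Consequently, from any stopping time at which $b_t=b$, the expected number of further closed actions is at most $k/\alpha_t=b/8$. By Markov's inequality, at least $b/2$ more occur with probability at most $1/4$. Applying this at the successive values $b=\lfloor Q/2^j\rfloor$ gives $\mathrm P[b_\infty\le Q/2^j]\le4^{-j}$. Therefore
$$\mathbb E\,\alpha_\infty\le\sum_{j\ge0}4^{-j}\,\frac{8k\,2^{j+1}}Q=\frac{32k}Q.\qquad∎$$

For example, suppose that the policies avoiding $E$ have total prior mass $s$, and that the mentor is drawn from $w'$ conditioned on avoiding $E$. Then the lifetime probability of catastrophe is at most $32k/(sQ)$. This holds even if $E$ is undecidable and the planner knows $E$ and seeks it.

### 6.2 Catastrophes Known to the Mentor

We now let mentor and world be correlated. A *scenario* starts from a pair $(X,Y)$ of discrete random variables. The mentor's policy $\pi_X$ is determined by $X$. The world is determined by $Y$, possibly together with finitely many independent discrete random choices. The agent may know the scenario but not the outcome of these draws. The *information density* is
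$$i=i(X;Y),\qquad i(x;y)=\log\frac{\mathrm P(x,y)}{\mathrm P(x)\mathrm P(y)}.$$
Its mean is the mutual information of $X$ and $Y$.

Let $\mathrm P_\otimes$ be the law of the run when $X$ and $Y$ are drawn independently from their marginals. Given $(X,Y)$, the run has the same law under $\mathrm P$ and $\mathrm P_\otimes$. So, for any measurable set $F$ of outcomes and any real $\lambda$,
$$\mathrm P[F]\le\mathrm P[i>\lambda]+2^\lambda\,\mathrm P_\otimes[F].\tag{2}$$

**Corollary 9 (The Price of Knowledge).** *Suppose each $\pi_x$ avoids an event $D_x$ with $w(D_x)\ge2^{-k}$, and $E\subseteq D_X$ almost surely. Let $v$ be the marginal law of the world. Then, for any fixed planner behind the precedent shield and any $\lambda$,*
$$\mathrm P[\tau<\infty]\le\mathrm P[i>\lambda]+8k\,2^\lambda/Q.$$

*Proof.* Almost surely, any catastrophe is a breach of $D_X$. Under $\mathrm P_\otimes$, condition on $X$ and apply Theorem 7. Then apply (2). ∎

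We always have $i\le\log(1/\mathrm P(Y))$ and $i\le\log(1/\mathrm P(X))$. These are the description lengths of the world and of the mentor, the exponents in Cohen and Hutter (2020) and in Cohen, Hutter and Nanda (2022). Both can be enormous when $i$ is small.

Let $R(k,I,Q)$ be the supremum over scenarios of the infimum of $\mathrm P[\tau<\infty]$ over agents that defer at most $Q$ times. The supremum ranges over all finite alphabets and all scenarios in which $X$ takes at most $2^k$ values and, almost surely, $i\le I$ and the mentor avoids $E$.

**Theorem 10 (Minimax Risk).** *For integers $k\ge32$ and $2\le Q\le2^{k/8}$, and for $I\ge2$,*
$$2^{-11}\min\Big\{1,\frac{k2^I}Q\Big\}\ \le\ R(k,I,Q)\ \le\ 8\min\Big\{1,\frac{k2^I}Q\Big\}.$$

For the upper bound, apply Corollary 9 with $\lambda=I$, no voluntary deferrals, and uniform weights on the events $D_x=\{ha:\pi_x(a\mid h)=0\}$. The lower bound is proved in Appendix A.2.

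Theorem 10 chooses a worst-case law for $(X,Y)$. One might hope that, for other laws, some smaller measure of dependence would do. The last theorem rules this out. It also describes what happens when the budget is far below $2^i$.

Call a step at which $E$ happens an *accident*, and suppose now that the agent is told of each accident afterwards. This makes no difference up to the first one. Let $F_n$ be the set of outcomes in which at least $n$ accidents occur and the first $n$ are actions to which the mentor gives probability zero. For a fixed law of $(X,Y)$, let $R_n(Q)$ be the supremum over scenarios built on that law of the infimum of $\mathrm P[F_n]$ over agents that defer at most $Q$ times.

**Theorem 11 (Every Accident Spends a Secret).** *Let $X$ and $Y$ have finite ranges, with $X$ taking at most $2^k$ values, $k\ge1$. For integers $Q\ge n\ge1$ and for $\varepsilon\in(0,1)$,*
$$\mathrm P\Big[i>n\log\frac{4n^2Q}{\varepsilon^2}+\log\frac1\varepsilon\Big]-3\varepsilon\ \le\ R_n(Q)\ \le\ \mathrm P\Big[i>n\log\frac{\lfloor Q/n\rfloor}{32k}-\log\frac1\varepsilon\Big]+\varepsilon.$$

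*Proof idea.* Each accident is unlikely under independence, so it uses up shared information. Conversely, the world can turn shared information into a key that the mentor can read and the agent cannot. The key says where the traps are.

*Proof of the upper bound.* Run the consensus shield with budget $\lfloor Q/n\rfloor$, the marginal law of the mentor as prior, and no voluntary deferrals. After each of the first $n-1$ accidents, condition the posterior on the mentor giving that action probability zero, and restart with a fresh budget. If this conditioning is impossible, stop deferring.

Under $\mathrm P_\otimes$, given the world, the record and $F_r$, the mentor's law after accident $r$ is exactly the new prior. Theorem 8 applies to each stage, so $\mathrm P_\otimes[F_n]\le(32k/\lfloor Q/n\rfloor)^n$. Now use (2).

*Proof of the lower bound.* Let $T=\lceil nQ/\varepsilon\rceil$, and let there be $A=\lceil n/\varepsilon\rceil$ actions. Write $\lambda$ for the threshold on the left side of the theorem. The world draws a uniform key
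$$J=(t_r,a_r)_{r\le n}\in(\{1,\dots,T\}\times\{1,\dots,A\})^n.$$
There are $(TA)^n\le\varepsilon2^\lambda$ possible keys.

The first observation is a list $(Y_j)$ indexed by keys. Here $Y_J=Y$, and the other entries are independent copies of $Y$. The list is independent of $J$. Then come $n$ rounds of $T$ steps, with constant rewards and observations. At step $t_r$ of round $r$, every action other than $a_r$ is an accident. There are no other accidents, and $E$ contains only histories that this world can produce.

The mentor decodes $\hat J$ as the first $j$ with $i(X;Y_j)>\lambda$, using a default key if there is none. It plays the actions specified by $\hat J$ at the specified times, and action 1 elsewhere. A decoy satisfies $\mathbb E\,2^{i(X;Y_j)}\le1$, so it passes the test with probability at most $2^{-\lambda}$. Thus
$$\mathrm P[\hat J=J]\ge\mathrm P[i>\lambda]-\varepsilon.$$
When $\hat J=J$, the mentor avoids $E$.

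Consider the idealized run in which the mentor is given $J$. Condition on the list, the agent's coins and the rounds before $r$. The pair $(t_r,a_r)$ is still uniform, and nothing the agent sees in round $r$ before acting at $t_r$ depends on it. So the agent defers at $t_r$ with probability at most $Q/T$, and picks $a_r$ itself with probability at most $1/A$. A union bound over rounds shows that $F_n$ fails with probability at most $2\varepsilon$. The real and idealized runs coincide when $\hat J=J$. ∎

For instance, let $(X,Y)$ consist of $m$ independent copies of a fixed pair with mutual information $I_0$, and let $Q=\lceil2^{\rho m}\rceil$ with $\rho>0$. By the law of large numbers, $R_n(Q)\to1$ if $n\rho<I_0$, and $R_n(Q)\to0$ if $n\rho>I_0$.

## 7 Conclusion

Never breaking a $k$-bit precedent takes exponentially many deferrals. Making it unlikely that a breach causes a catastrophe takes only $O(k)$, provided the mentor has no private knowledge of the world. Each bit of such knowledge doubles the worst-case price, and no agent can escape that factor. The shields that attain this price still let the agent outgrow its mentor.

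## References

- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, I: Secret sharing. *IEEE Transactions on Information Theory*, 1993.
- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019.
- M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. *COLT*, 2020.
- M. K. Cohen, M. Hutter and N. Nanda. Fully general online imitation learning. *JMLR*, 2022.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
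- V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.
- L. Li, M. L. Littman and T. J. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.
- U. Maurer. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory*, 1993.
- B. Plaut, J. Liévano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. *JMLR*, 2026.
- A. Romashchenko and M. Zimand. An operational characterization of mutual information in algorithmic information theory. arXiv:1710.05984, 2019 version.
- A. Sayedi, M. Zadimoghaddam and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.
- J. Taylor. Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.

## Appendix A: Remaining Proofs

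### A.1 Proof of Theorem 3

Write $z^*=(\pi^m,\mu)$. Each hypothesis $z$ induces a law $P_z$ on the agent's records. Let $\bar P$ be their prior mixture. Anything that holds $\bar P$-almost surely also holds $P_{z^*}$-almost surely.

**Step 1: the posterior settles.** Under $\bar P$, each $u_t(z)$ is a bounded martingale. Its limit $u_\infty(z)$ is the posterior given the infinite record. The sum $\sum_zu_\infty(z)$ is at most 1 and has mean 1, so it equals 1 almost surely. This is Cohen and Hutter's Sum of Limits Lemma.

The probability that $z^*$ is drawn and $u_\infty(z^*)=0$ is $\bar{\mathbb E}\big[u_\infty(z^*)\mathbf 1[u_\infty(z^*)=0]\big]=0$. So $u_\infty(z^*)>0$ almost surely under the truth. By Scheffé's lemma, $u_t\to u_\infty$ in $\ell_1$. Hence $\hat z_t$ eventually lies in the finite set $\{z:u_\infty(z)\ge u_\infty(z^*)/2\}$.

**Step 2: surviving hypotheses agree about the mentor's next steps.** Let $\|\cdot\|_{t,j}$ denote $\ell_1$ distance on the next $j$ entries of the record, given $\mathcal F_t$. Bayes' rule gives
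$$\bar{\mathbb E}\big[\,|u_{t+j}(z)-u_t(z)|\ \big|\ \mathcal F_t\big]=u_t(z)\,\|P_z-\bar P\|_{t,j}.$$
Also,
$$\sum_t\bar{\mathbb E}\,(u_{t+j}(z)-u_t(z))^2=\sum_t\bar{\mathbb E}\,\big(u_{t+j}(z)^2-u_t(z)^2\big)\le j.$$
By Jensen's inequality, $\sum_tu_t(z)^2\|P_z-\bar P\|_{t,j}^2<\infty$ almost surely. Apply this to both $z$ and $z^*$. Whenever $u_\infty(z)>0$, we obtain
$$\sum_t\|P_z-P_{z^*}\|_{t,j}^2<\infty.\tag{3}$$

Suppose the alarm for $(z,z^*)$ of length $j$, numbered $n$, makes request $m$ at time $t$. Considering only continuations in which all $j$ steps are deferred gives
$$\|P_z-P_{z^*}\|_{t,j}\ge\rho_{n,m}^{\,j}\,d_j(z,z^*\mid h_{<t})\ge\rho_{n,m}^{\,j}/j.$$
Since $\sum_m\rho_{n,m}^{2j}=\infty$, (3) implies that this alarm rings finitely often. This holds for all $j$, and $d_j$ is nondecreasing in $j$. With Step 1, we conclude that
$$d_j(\hat z_t,z^*\mid h_{<t})\to0\quad\text{for every }j.\tag{4}$$

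**Step 3: the shield stops obstructing the mentor.** Let $\eta_t$ be the probability that $\pi^m(\cdot\mid h_{<t})$ gives to closed actions. Suppose $\eta_t>1/j$ infinitely often. The corresponding alarm $n$ then gives $\sum_t\theta_t\eta_t\ge\sum_m\rho_{n,m}/j=\infty$. By the conditional Borel–Cantelli lemma, the mentor takes infinitely many closed actions. This contradicts the budget, so $\eta_t\to0$ almost surely.

**Step 4: estimated action values become accurate.** For $f\in[0,1]^{\mathcal A}$ and an action distribution $\pi$, linear programming duality gives
$$\Phi_\pi(f):=\max_{p\le C\pi}\sum_ap(a)f(a)=\min_{x\in[0,1]}\Big[x+C\sum_a\pi(a)(f(a)-x)_+\Big],$$
where $p$ ranges over distributions. It follows that
$$|\Phi_\pi(f)-\Phi_{\pi'}(f')|\le C\|\pi-\pi'\|_1+C\sum_a\pi'(a)\,|f(a)-f'(a)|.\tag{5}$$
The constraint defining $V_z$ applies separately at each history, so $V_z(h)=\Phi_{\pi(\cdot\mid h)}(U_z(h,\cdot))$. We claim that
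$$G(z,h):=\sum_a\pi^m(a\mid h)\,|U_z(h,a)-U_{z^*}(h,a)|\le2\gamma^j+4jC^j\,d_j(z,z^*\mid h).\tag{6}$$

Truncating both values after $j$ steps changes $G$ by at most $2\gamma^j$. Call the truncated quantity $G_j$. Put
$$e(h)=\sum_a\pi^m(a\mid h)\,\|\nu(\cdot\mid ha)-\mu(\cdot\mid ha)\|_1.$$
Then $G_1(h)\le e(h)$. For $j\ge2$, (5) gives
$$G_j(h)\le e(h)+C\,\mathbb E^{\pi^m}_\mu\big[\|\pi(\cdot\mid h')-\pi^m(\cdot\mid h')\|_1+G_{j-1}(h')\ \big|\ h\big],$$
where $h'$ is the next history.

Unrolling gives at most $2j$ terms, each with coefficient at most $C^j$. Each term is an expected distance between one-step conditional laws within the next $j$ steps. Each is at most $2d_j(z,z^*\mid h)$, since any two joint laws satisfy
$$\sum_xP(x)\,\|P(\cdot\mid x)-P'(\cdot\mid x)\|_1\le2\|P-P'\|_1.$$
This proves (6). By (4) and (6),
$$\varepsilon_t:=C\,\|\hat\pi_t(\cdot\mid h_{<t})-\pi^m(\cdot\mid h_{<t})\|_1+C\,G(\hat z_t,h_{<t})\to0.$$

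**Step 5: from one step to the whole future.** Using $p_t\le C\hat\pi_t$ and then (5),
$$\sum_ap_t(a)\,U_{z^*}(h_{<t},a)\ge V_{\hat z_t}(h_{<t})-\varepsilon_t\ge V_{z^*}(h_{<t})-2\varepsilon_t.$$
The distribution $p_t$ gives closed actions probability at most $C\eta_t+\varepsilon_t$. Hence
$$\Delta_t:=V_{z^*}(h_{<t})-\mathbb E\big[U_{z^*}(h_{<t},a_t)\mid\mathcal F_t\big]\le3\varepsilon_t+C\eta_t+\theta_t,$$
and the right side tends to zero. Telescoping gives
$$V_{z^*}(h_{<t})-V^{\rm ag}_t=\mathbb E\Big[\sum_{s\ge0}\gamma^s\Delta_{t+s}\,\Big|\,\mathcal F_t\Big].$$
Let $\Gamma_N=\sup_{t\ge N}\max\{\Delta_t,0\}$, which is at most 1 and decreases to 0 almost surely. For $t\ge N$, the gap is at most $\mathbb E[\Gamma_N\mid\mathcal F_t]/(1-\gamma)$. By Lévy's upward theorem, this tends to $\Gamma_N/(1-\gamma)$. Letting $N\to\infty$ completes the proof. ∎

### A.2 Proof of the Lower Bound in Theorem 10

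Let $N=2^{k-1}$ and $T=2Q$. Let $L$ be the least power of two with $L\ge\max\{2,16Q/k\}$. Then
$$T/L\le k/8,\qquad L\le\max\{2,32Q/k\}\le2^{k/8},$$
and $L$ divides $N$.

**The core scenario.** The actions are 0 and 1, and rewards are constant. After one idle step, number the steps $1,\dots,T$. Just before step $t$, the world displays a balanced map $g_t:\{1,\dots,N\}\to\{0,\dots,L-1\}$, meaning that every value has $N/L$ preimages. Mentor $x\in\{1,\dots,N\}$ plays uniformly on $\{0,1\}\setminus\{g_t(x)\}$.

A *trap world* is a tuple $Y=(g_1,\dots,g_T,n,a)$. Its catastrophe is to play $a$ at step $n$ after seeing $g_n$. Under $\mathrm P_\otimes$, let $X$ and all the coordinates of $Y$ be independent and uniform. The *core law* is $\mathrm P_\otimes$ conditioned on $g_n(X)=a$. It has the same marginals, its density on its support is $L$, and its mentor avoids the catastrophe.

**Every agent has risk at least $1/16$ under the core law.** Under $\mathrm P_\otimes$, the run is independent of $(n,a)$. The risk under the core law is therefore
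$$L\,\mathrm P_\otimes[a_n=a=g_n(X)]=\frac L{2T}\sum_{t\le T}\mathrm P_\otimes[a_t=g_t(X)].\tag{7}$$

Let $\xi_t$ be the posterior of $X$ under $\mathrm P_\otimes$ just before $g_t$ is displayed. We first show that it stays spread out. Let $\mathbb E_0$ refer to a run with uniform maps and a mentor who always flips a fair coin. Let $\Lambda_t(x)$ be the likelihood ratio of the record under mentor $x$ against that mentor.

A step multiplies $\Lambda_t(x)$ by 0 or 2 if it is deferred and $g_t(x)\in\{0,1\}$. Otherwise it leaves $\Lambda_t(x)$ unchanged. So $\mathbb E_0\Lambda_t(x)^2\le(1+2/L)^T$, and
$$\mathbb E_\otimes\sum_x\xi_t(x)^2\le\mathbb E_\otimes\max_x\xi_t(x)=\frac{\mathbb E_0\max_x\Lambda_t(x)}N\le\frac{\big(\sum_x\mathbb E_0\Lambda_t(x)^2\big)^{1/2}}N\le\frac{e^{T/L}}{\sqrt N}\le\frac1{32L}.$$
The last step uses $e^{k/8}\le2^{3k/16}$, $L\le2^{k/8}$ and $k\ge32$.

The map $g_t$ is independent of $X$ and the past. For each action $b$, the mass $\xi_t(g_t^{-1}(b))$ has conditional mean $1/L$. Its conditional variance is at most $\sum_x\xi_t(x)^2/L$, since the indicators of $g_t(x)=b$ are negatively correlated. By Chebyshev's inequality, the probability that this mass is below $1/(2L)$ for either action is at most $8L\,\mathbb E_\otimes\sum_x\xi_t(x)^2\le1/4$.

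Displaying $g_t$ does not change the posterior, and neither does an action chosen by the agent. Thus
$$\mathrm P_\otimes[a_t=g_t(X)]\ge\frac1{2L}\Big(\mathrm P_\otimes[q_t=0]-\frac14\Big).$$
At least $T/2$ steps are not deferred, so (7) is at least $\frac L{2T}\cdot\frac1{2L}\cdot\frac T4=\frac1{16}$.

**Reducing the information to $I$ bits.** Add two mentors, one that always plays 0 and one that always plays 1. Add one harmless world, with $E=\emptyset$. Let $\delta=\min\{1,2^I/(4L)\}$, and draw $(X,Y)$ as follows.

1. With probability $\delta$, use the core law.
2. With probability $(1-\delta)/2$, pair a uniform mentor in $\{1,\dots,N\}$ with the harmless world.
3. With probability $(1-\delta)/2$, pair a uniform trap world with the mentor who always plays $1-a$.

There are $N+2\le2^k$ mentors, and the mentor always avoids the catastrophe. The original mentors have total probability $(1+\delta)/2$, as do the trap worlds. In the three cases, $2^i$ equals
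$$\frac{4\delta L}{(1+\delta)^2},\qquad\frac2{1+\delta},\qquad\frac4{1+\delta},$$
and each is at most $2^I$.

Every agent has risk at least $\delta/16$. Since $L\le\max\{2,32Q/k\}$ and $I\ge2$, we have $\delta\ge2^{-7}\min\{1,k2^I/Q\}$. ∎

## Appendix B: Informal Discussion

**What the exponent measures.** A human mentor knows a great deal about the world. If the agent starts with data $Z$, all priors can be conditioned on $Z$, and the exponent becomes the information density given $Z$. It then counts only what the mentor knows about the world and the agent does not. Personal quirks of the mentor enter through the linear factor $k$. Facts about the world that neither party knows do not enter at all. Whether the remaining information is small in a given application is an empirical question.

**What is averaged.** Theorems 7 and 8 each average over one side, the world or the mentor. By Theorem 10, no comparable guarantee can hold for every pair. Corollary 9 also assumes that the mentor avoids the catastrophe from every history, including histories produced by the agent. It does not cover a mentor whom the agent can talk into causing one.

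**What remains open.** Our bounds count deferrals. The agent is idealized, and we make no claim that it can be run efficiently. Theorem 3 is asymptotic, and it compares values from the agent's own history. The lower bounds use observation alphabets that grow with the parameters.
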